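\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[Departures from the risk-neutral policy]{Departures from the Risk-neutral Policy in Finite Semi-Markov Decision Problems with Discounted Cost and General Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the decisions at which a controller who minimizes the expected utility of a discounted cost departs from the risk-neutral optimal policy. The model is a finite semi-Markov one, with regular and everywhere positive sojourn densities, a cost rate that can change at every jump, and a unique risk-neutral policy. If the slopes of the utility differ by a factor of at most $L$, then every optimal policy departs $O(1+\log L)$ times in expectation and its total cost has a density. No convexity or smoothness is needed. If the risk-neutral policy is irreducible and is not optimal for all utilities, then the order $\log L$ is exact, and there are utilities arbitrarily close to bi-Lipschitz for which the departures never end and the optimal cost is singular.
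\end{abstract}

\maketitle

\section{Introduction}
This article concerns a controlled semi-Markov process whose total discounted cost $C_\infty$ is judged by $\EE[U(C_\infty)]$, where the utility $U$ is continuous and strictly increasing. Bhabak and Saha \cite{BS} solved this problem for convex and for concave $U$. Their optimal policy looks at the elapsed time and the accumulated cost at every jump, whereas a risk-neutral controller follows a fixed rule $f^*$ that looks only at the current state. We ask how many decisions the utility really changes. That is, we study the number $N$ of jumps at which an optimal policy does not take the action prescribed by $f^*$.

We work with finitely many states and actions, regular positive sojourn densities, and two non-degeneracy conditions (Assumptions 1 and 2). We show that if the largest slope of $U$ is at most $L$ times the smallest, then every optimal policy satisfies
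\[
\PP(N>k)\le K\sqrt L\,\theta^k,\qquad \EE[N]\le K(1+\log L),
\]
where $K$ and $\theta<1$ depend only on the model. Moreover, the optimal cost has a density. Suppose in addition that $f^*$ is irreducible and is not optimal for every utility. Then the order $\log L$ is attained. Also, if the slopes of $U$ over intervals of length $h$ may spread without bound as $h\to0$, however slowly, then it can happen that $N=\infty$ almost surely and that the optimal cost is singular. The upper bound is a semi-Markov phenomenon: with constant sojourn times it fails even for a convex utility with one kink.

Risk-sensitive Markov decision processes go back to Howard and Matheson \cite{HM}. For finite discounted models in discrete time with exponential utility, Jaquette \cite{Jaq} showed that some optimal policy is ultimately stationary; see also \cite{CS}. B\"auerle, Pitera and Stettner \cite{BPS} recently gave a new proof and studied the time at which stationarity sets in. General utilities are treated by state augmentation in \cite{BR} for discrete time and in \cite{HLG,BS} for semi-Markov processes. The closest result for general utilities that we know is due to Moghimi, Coache and Ku \cite{MCK}. They show, in discrete time, that a $C^2$ utility with positive derivative ranks actions in an asymptotically risk-neutral way. For piecewise Lipschitz utilities in discrete time, with the discount factor the reciprocal of an integer, Bertrand et al.\ \cite{Ber} construct nearly optimal finite-memory policies. We are not aware of an earlier bound on $N$ in terms of $L$ alone, even for smooth $U$.

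Arguments for smooth utilities use the fact that $U$ is nearly affine on all short intervals. This gives nothing uniform in $L$, since $U'$ may oscillate at arbitrarily many scales. Differentiability almost everywhere does not settle the matter either, since the controller might steer the cost into the exceptional null set. We use instead the derivative of the value function with respect to the accumulated cost. By the envelope argument of \cite{BeS} it is a martingale, like marginal utility in \cite{Hall}. The main work is to show that departures force this martingale to fluctuate. We measure nonlinearity by flatness numbers in the manner of \cite{Dor,Jon}, and count fluctuations by Kakutani's square root device \cite{Kak}. The extremal utilities imitate Riesz products, which have a similar role in the theory of singular elliptic measures \cite{CFK}.

Section 2 sets up the model. Section 3 proves the upper bound, and Section 4 shows that it is sharp.

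\section{The Control Model}
We use the model $\{E,(A(i),i\in E),Q,C,U\}$ of \cite{BS}, with the following components.
\begin{itemize}
\item The state space $E$ and the action sets $A(i)$ are finite.
\item $Q(ds,j|i,a)=q(s,j|i,a)\,ds$ is the joint law of the sojourn time and the next state. We call $j$ a \emph{successor} of $(i,a)$ if it has positive probability.
\item $C(i,a)\ge0$ is the cost rate. By a choice of units, the discount rate is $1$ and $C\le1$.
\item $U$ is continuous and strictly increasing. We extend it to $\mathbb R$ with these properties.
\end{itemize}
A policy chooses the action $A_n$ at the $n$th jump time $T_n$ as a measurable function of the history. The state after that jump is $X_n$, and $\FF_n$ is the $\sigma$-field of the history. Put $T_0=0$, $r_n=C(X_n,A_n)$ and $W_n=e^{-(T_{n+1}-T_n)}$. The total discounted cost is
\[
C_\infty=\sum_{n\ge0}r_n(e^{-T_n}-e^{-T_{n+1}})\in[0,1].
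\]

\begin{assumption}
For each successor $j$ of $(i,a)$, the function $q(\cdot,j|i,a)$ is continuous and strictly positive on $(0,\infty)$, is monotone near $0$, and has a finite first moment.
\end{assumption}

This covers exponential, gamma, Weibull and lognormal sojourn times. Let $p(w,j|i,a)=q(-\log w,j|i,a)/w$ be the density of $(W_n,X_{n+1})$. Near $0$, either $q$ is bounded below or $\int_0^sq\le s\,q(s)$. Hence for every $\eps\in(0,1)$ there is $K_\eps$ such that
\begin{equation}\label{haz}
\int_w^1p(u,j|i,a)\,du\le K_\eps\, p(w,j|i,a),\qquad \eps\le w<1 .
\end{equation}
The risk-neutral value $m(i)=\inf_\pi\EE^\pi_i[C_\infty]$ satisfies
\begin{equation}\label{rn}
m(i)=\min_{a\in A(i)}\sum_j\int_0^1\big[C(i,a)(1-w)+w\,m(j)\big]p(w,j|i,a)\,dw .
\end{equation}

\begin{assumption}
(i) Each $(i,a)$ has a successor $j(i,a)$ such that $C(j(i,a),b)\ne C(i,a)$ for all $b\in A(j(i,a))$.\\
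(ii) For each $i$, the minimum in \eqref{rn} is attained by a single action $f^*(i)$.
\end{assumption}

Part (i) holds, for example, if no action makes a state absorbing and different states have different cost rates. By (ii) we can fix $\Delta\in(0,1]$ such that every action other than $f^*(i)$ exceeds the minimum in \eqref{rn} by at least $\Delta$. Assumptions 1 and 2 are in force in all the lemmas below.

\begin{definition}
A \emph{departure} is an index $n$ with $A_n\ne f^*(X_n)$, and $N$ is the number of departures. For $L\ge1$, the class $\mathcal U_L$ consists of the utilities for which there is $c>0$ with
\[
c(y-x)\le U(y)-U(x)\le cL(y-x),\qquad 0\le x<y\le1 .
\]
\end{definition}

We record the augmented state of \cite{BS} as an interval. A \emph{window} is an interval $I=[\lambda,\lambda+z]$ with $\lambda\in\mathbb R$ and $z=|I|>0$. Starting from $(I,i)$, put
\[
z_n=ze^{-T_n},\qquad \lambda_n=\lambda+\sum_{l<n}r_l(z_l-z_{l+1}),\qquad I_n=[\lambda_n,\lambda_n+z_n].
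\]
Let $I^{r,w}$ be the image of $I$ under the contraction with ratio $w$ and centre $\lambda+zr$. Then $I_{n+1}=I_n^{r_n,W_n}$. There is $\bar w<1$ with $\EE[W_n|\FF_n]\le\bar w$, so the windows shrink almost surely to the point
\[
Z=\lambda+zC_\infty .
\]
We write $Y_n=(Z-\lambda_n)/z_n$ for the normalized remaining cost, and
\[
V(I,i)=\inf_\pi\EE_i^\pi[U(Z)].
\]
A policy that attains the infimum is \emph{optimal} from $(I,i)$. The original problem is the case $I=[0,1]$.

\begin{lemma}\label{dp}
The function $V$ is continuous, is nondecreasing in each endpoint of $I$, and satisfies $U(\lambda)\le V(I,i)\le U(\lambda+z)$ and
\begin{equation}\label{bell}
V(I,i)=\min_{a\in A(i)}\sum_j\int_0^1V(I^{C(i,a),w},j)\,p(w,j|i,a)\,dw .
\end{equation}
A policy is optimal if and only if it almost surely uses only minimizers in \eqref{bell}. In particular optimal policies exist, and their continuations after a finite stopping time are almost surely optimal.
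\end{lemma}
\begin{proof}
Since $Z=(1-C_\infty)\lambda+C_\infty(\lambda+z)$, the functions $I\mapsto\EE_i^\pi[U(Z)]$ have the stated monotonicity and bounds, and are uniformly equicontinuous on bounded sets. Conditioning on the first jump gives $\ge$ in \eqref{bell}. For $\le$, divide the range of $w$ into finitely many short intervals and use one nearly optimal continuation for each interval and each $j$. Thus under any policy $V(I_n,X_n)$ is a bounded submartingale with limit $U(Z)$. It is a martingale exactly when only minimizers are used.
\end{proof}

\begin{lemma}\label{basic}
The following hold for every policy, with constants depending only on the model.
\begin{itemize}
\item[(a)] The stopping time $\nu=1+\min\{l\ge1:r_l\ne r_{l-1}\}$ has a geometric tail, and $(\lambda_\nu,z_\nu)$ has an absolutely continuous law.
\item[(b)] $\PP(Z\in S,\ N<\infty)=0$ for every Lebesgue null set $S$.
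\item[(c)] For each $\eps>0$ there is $R(\eps)>1$ with the following property. If $0<h\le|I|$ and $\sigma=\min\{n:z_n\le h\}$, then $\PP(z_\sigma<h/R(\eps))\le\eps$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The tail bound follows from Assumption 2(i). Fix a sequence $(i_0,a_0,\dots,a_{n-1},i_n)$ along which the cost rate is not constant. On the event that it occurs, the law of $(W_0,\dots,W_{n-1})$ is dominated by a product of the densities $p$. So the law of $(z_1,\dots,z_n)$ on this event is absolutely continuous. Now
\begin{equation}\label{lam}
\lambda_n=\lambda+r_0z+\sum_{l=1}^{n-1}(r_l-r_{l-1})z_l-r_{n-1}z_n ,
\end{equation}
so $(\lambda_n,z_n)$ is the image of $(z_1,\dots,z_n)$ under an affine map of rank two.

(b) Add to this event the condition that there is no departure from time $n$ on. The law of $(\lambda_n,z_n,Y_n)$ is then dominated by the product of an absolutely continuous measure and the law of $C_\infty$ under $f^*$ from $i_n$. By Fubini's theorem, $Z=\lambda_n+z_nY_n$ avoids $S$. Countably many such events cover $\{N<\infty\}$ up to a null set.

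(c) The expected number of jump times in a time interval of length one is at most $e/(1-\bar w)$. Let $\bar F(s)$ be the largest probability, over all $(i,a)$, that a sojourn exceeds $s$. Split according to the last jump before time $t=\log(|I|/h)$. This gives
\[
\PP(T_\sigma>t+u)\le\frac{e}{1-\bar w}\sum_{l\ge0}\bar F(l+u),
\]
which tends to $0$ as $u\to\infty$ because the sojourn times have finite means.
\end{proof}

We measure the nonlinearity of $U$ on a window by
\[
\beta(I)=\max_{0\le y\le1}\Big|\frac{U(\lambda+zy)-U(\lambda)}{U(\lambda+z)-U(\lambda)}-y\Big|\le1 .
\]

\begin{lemma}\label{flat}
(a) If $U$ is within $\eps c|I|$ of an affine function of slope $c>0$ on $I$, then $\beta(I)\le4\eps$. In particular $\beta(J)\le4\beta(I)|I|/|J|$ for $J\subset I$.\\
(b) If $\beta(I)<\Delta/2$, then $f^*(i)$ is the only minimizer in \eqref{bell}.
\end{lemma}
\begin{proof}
(a) We may assume $\eps\le1/4$. Then $U$ is within $2\eps c|I|$ of its chord, and it increases by at least $c|I|/2$ over $I$.

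(b) Normalize so that $I=[0,1]$, $U(0)=0$ and $U(1)=1$. For each action, the expressions minimized in \eqref{rn} and \eqref{bell} then differ by at most $\beta(I)$.
\end{proof}

\section{Bi-Lipschitz Utility Functions}
We have the following.

\begin{theorem}\label{main}
Suppose Assumptions 1 and 2 hold. There are $K<\infty$ and $\theta<1$, depending only on the model, such that for every $L\ge1$, every $U\in\mathcal U_L$, every initial state and every optimal policy:
\begin{itemize}
\item[(a)] $\PP(N>k)\le K\sqrt L\,\theta^k$ for all $k\ge0$;
\item[(b)] $\EE[N]\le K(1+\log L)$;
\item[(c)] the law of $C_\infty$ is absolutely continuous.
\end{itemize}
\end{theorem}

In the lemmas of this section $U$ is bi-Lipschitz on $\mathbb R$. The constants in their statements do not depend on $U$ or on its Lipschitz bounds.

\subsection{The marginal value}
Let $M(I,i)=\frac{d}{dh}V(I+h,i)|_{h=0}$ where this derivative exists. The function $V$ is Lipschitz, and $M$ lies between the lower and upper slope bounds of $U$.

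Let $\mathcal R_0$ be the set of windows at which every $V(\cdot,j)$ is differentiable as a function of the two endpoints. Let $\mathcal R_{l+1}$ consist of those $I\in\mathcal R_l$ for which $I^{r,w}\in\mathcal R_l$ for every cost rate $r$ and almost every $w$. We call the windows in $\bigcap_l\mathcal R_l$ \emph{regular}. The map $I\mapsto I^{r,w}$ is an invertible linear map of the endpoints. So by the theorems of Rademacher and Fubini, almost every window is regular. If $I_0$ is regular, then almost surely so is every $I_n$.

\begin{lemma}\label{mart}
Let $I=[\lambda,\lambda+z]$ be regular.
\begin{itemize}
\item[(a)] Under an optimal policy, $M_n=M(I_n,X_n)$ is a martingale.
\item[(b)] For every cost rate $r$, state $j$ and $0<w'<w<1$,
\[
|V(I^{r,w},j)-V(I^{r,w'},j)|\le z\int_{w'}^wM(I^{r,u},j)\,du .
\]
\item[(c)] If $a$ is a minimizer at $(I,i)$, $x=\lambda+zC(i,a)$ and $0<\eps<1$, then
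\[
U(x-\eps z)-K_\eps zM(I,i)\le V(I,i)\le U(x+\eps z)+K_\eps zM(I,i).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $a$ be a minimizer and $r=C(i,a)$. The function
\[
h\mapsto\sum_j\int_0^1V(I^{r,w}+h,j)\,p(w,j|i,a)\,dw-V(I+h,i)
\]
is nonnegative and vanishes at $0$. By dominated convergence it is differentiable at $0$, so its derivative there is zero. That is,
\begin{equation}\label{env}
M(I,i)=\sum_j\int_0^1M(I^{r,w},j)\,p(w,j|i,a)\,dw .
\end{equation}

(b) At a regular window, the derivatives of $V$ in the two endpoints are nonnegative and add up to $M$. As $u$ varies, each endpoint of $I^{r,u}$ moves at speed at most $z$. Apply the chain rule to the Lipschitz function $u\mapsto V(I^{r,u},j)$.

(c) For $w\le\eps$, the value $V(I^{r,w},j)$ lies in $[U(x-\eps z),U(x+\eps z)]$. For $w>\eps$, by (b), its distance from this interval is at most $z\int_\eps^wM(I^{r,u},j)\,du$. Insert this in \eqref{bell}, change the order of integration, and use \eqref{haz} and \eqref{env}.
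\end{proof}

For an optimal policy started from a regular window, define
\[
D_n=\frac{\EE\big[\,|M_{n+2}-M_n|\;\big|\;\FF_n\big]}{M_n}.
\]
Increasing affine changes of the argument or the values of $U$ preserve optimality, regularity, $\beta$ and $D_n$. So we may normalize to $I=[0,1]$ and $M_0=1$.

We need a lower bound on the law of $I_2$. Consider a policy that starts from $([0,1],i)$ with action $a$. Let $j=j(i,a)$, $b\in A(j)$ and $j'=j(j,b)$. Write $r=C(i,a)$ and $r'=C(j,b)\ne r$. If $W_0=w$, $X_1=j$ and $A_1=b$, then $I_2=I(x(w),z_2)$, where
\[
x(w)=r+(r'-r)w,\qquad I(x,z)=[x-r'z,\ x+(1-r')z].
\]
Let $H$ be the set of points $x(w)$, $\frac12\le w\le\frac34$, for which the policy chooses $b$ after $(W_0,X_1)=(w,j)$. On the event $\{X_1=j,X_2=j'\}$, the density of $(x(W_0),z_2)$ at $(x(w),z)\in H\times(0,\frac14]$ is
\[
\frac{p(w,j|i,a)\,p(z/w,j'|j,b)}{|r'-r|\,w}.
\]
By Assumption 1, for each $s\in(0,\frac18]$ there is $\kappa(s)>0$, depending only on $s$ and the model, that bounds this density from below for $s\le z\le2s$. Hence, for $\varphi\ge0$,
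\begin{equation}\label{two}
\EE[\varphi(I_2,X_2)]\ge\kappa(s)\int_s^{2s}\!\!\int_H\varphi(I(x,z),j')\,dx\,dz .
\end{equation}

\subsection{Reaching a flat window}
The set $H$ depends on the policy and may be very irregular. The next lemma shows that it is still large enough to locate a window on which $U$ is nearly affine.

\begin{lemma}\label{reach}
For each $\gamma>0$ there is $\eta>0$ such that every optimal policy from a regular window with $D_0<\eta$ satisfies $\PP(\beta(I_2)\le\gamma)\ge\eta$.
\end{lemma}
\begin{proof}
Suppose not. Then there are utilities $U_k$ and optimal policies, with $I=[0,1]$ and $M_0=1$, along which $D_0\to0$ and $\PP(\beta(I_2)\le\gamma)\to0$. We suppress the dependence of $V$, $M$ and $\beta$ on $k$. Passing to a subsequence, we may assume that $i,a,b$ are fixed, that the sets $H_k$ in \eqref{two} have measure bounded away from zero, and that $1_{H_k}$ converges weak-$*$ in $L^\infty$ to some $\rho\ge0$ with $\int\rho>0$.

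\emph{Step 1: an upper bound on the increments of $U_k$.} Suppose $r'>r$. Then $\rho$ vanishes to the left of $x(\frac12)>r$. So we can choose $u<v$ and $\eps\in(0,\frac12)$ with
\[
u\ge r+\eps,\qquad \int_u^v\rho>0,\qquad\int_{v+\eps}^\infty\rho>0 .
\]
In this step $K$ denotes constants independent of $k$. Since $\EE[M_1]=1$ and $p(\cdot,j|i,a)$ is bounded below on $[\eps,\frac34]$, we have $\int_\eps^{3/4}M(I^{r,w},j)\,dw\le K$. For large $k$ the measure of $H_k\cap(v+\eps,\infty)$ is bounded away from zero. So there is $w_k\in[\frac12,\frac34]$ such that $x(w_k)>v+\eps$, the window $I^{r,w_k}$ is regular, $b$ is a minimizer at $(I^{r,w_k},j)$, and $M(I^{r,w_k},j)\le K$. Parts (c) and (b) of Lemma \ref{mart} give
\[
U_k(v)-K\le V(I^{r,w_k},j)\le V(I^{r,\eps},j)+K\le U_k(u)+K .
\]
If $r'<r$, choose instead $v\le r-\eps$ with $\int_u^v\rho>0$ and $\int_{-\infty}^{u-\eps}\rho>0$. The other inequality in Lemma \ref{mart}(c) again bounds $U_k(v)-U_k(u)$.

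Add constants so that $U_k(u)=0$. By Helly's theorem, a subsequence converges pointwise on $[u,v]$ to a finite nondecreasing function $\bar U$.

\emph{Step 2: a lower bound.} Let $u<x'<x''<v$ and let $s$ be small. For $s\le z\le2s$,
\begin{align*}
U_k(x''+2s)-U_k(x'-2s)&\ge V(I(x'',z),j')-V(I(x',z),j')\\
&\ge\int_{H_k\cap[x',x'']}M(I(x,z),j')\,dx .
\end{align*}
By \eqref{two} with $\varphi=|M-1|$, the average of the last integral over $z$ is at least $|H_k\cap[x',x'']|-D_0/(s\kappa(s))$. Let $k\to\infty$ and then $s\to0$. At continuity points of $\bar U$ we get $\bar U(x'')-\bar U(x')\ge\int_{x'}^{x''}\rho$. Therefore $\bar U'\ge\rho$ almost everywhere in $(u,v)$.

\emph{Step 3.} Choose a Lebesgue point $x_*\in(u,v)$ of $\rho$ at which $\rho(x_*)>0$ and $\bar U$ has a derivative $c\in(0,\infty)$. Fix $s$ so small that $\bar U$ is within $\gamma cs/16$ of its tangent on $[x_*-3s,x_*+3s]\subset(u,v)$. The functions $U_k$ are monotone and converge on a finite grid of mesh at most $\gamma s/16$. So for large $k$ they are within $\gamma cs/4$ of the tangent on this interval. By Lemma \ref{flat}(a), $\beta(I(x,z))\le\gamma$ whenever $|x-x_*|\le s$ and $s\le z\le2s$. Now \eqref{two} gives
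\[
\liminf_k\PP(\beta(I_2)\le\gamma)\ge s\kappa(s)\int_{x_*-s}^{x_*+s}\rho>0,
\]
which is a contradiction.
\end{proof}

\subsection{Leaving the flat windows}
Put $\delta=\Delta/32$. For $i\in E$, take $a=f^*(i)$ and $b=f^*(j(i,a))$ in the construction before \eqref{two}, and let $H_i$ be the whole interval $\{x(w):\frac12\le w\le\frac34\}$. Let $G_i$ be the middle third of $H_i$, let $G_i'$ be the middle third of $G_i$, and put $g=\min_i|G_i'|\le1/36$.

Inequality \eqref{two} holds with $H=H_i$ for the policy $f^*$. It also holds with $H=H_i$ for an optimal policy when $\beta(I)\le\delta$. Indeed, by Lemma \ref{flat}, such a policy follows $f^*$ on all subwindows of at least half the length of $I$.

We call $(I,i)$ \emph{$\gamma$-critical} if $\beta(I)\le\delta$ and there is a window $J\subset\lambda+zG_i$ with $|J|\ge\gamma|I|$ and $\beta(J)>\delta$.

\begin{lemma}\label{crit}
For each $\gamma>0$ there is $\eta>0$ such that $D_0\ge\eta$ under every optimal policy from a regular $\gamma$-critical pair $(I,i)$.
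\end{lemma}
\begin{proof}
Normalize to $I=[0,1]$ and $M_0=1$. Put $s=\min(g,\delta\gamma/16)$ and $\eta=2s^2\kappa(s)$, and suppose $D_0<\eta$. By \eqref{two} there is $z\in[s,2s]$ with
\[
\int_{H_i}|M(I(x,z),j')-1|\,dx\le2s .
\]
So on $H_i$ the function $v(x)=V(I(x,z),j')$ is within $2s$ of an affine function of slope one. We have $v(x-2s)\le U(x)\le v(x+2s)$, and $x\pm2s\in H_i$ for $x\in G_i$. Hence on $G_i$ the function $U$ is within $4s\le\delta|J|/4$ of the same affine function. Lemma \ref{flat}(a) gives $\beta(J)\le\delta$, a contradiction.
\end{proof}

\begin{lemma}\label{leave}
There are $\gamma_0,\eta_0,p_0>0$ with the following property. Start an optimal policy from a regular window with $\beta(I)\le\gamma_0$. Then, with probability at least $p_0$, no departure occurs before time $\inf\{n:D_n\ge\eta_0\}$, where $\inf\emptyset=\infty$.
\end{lemma}
\begin{proof}
Let $I=[0,1]$. Put $R=R(\frac12)$, $\gamma=g/(2R)$ and $\gamma_0=\delta g^2/(4R)$. Let $\eta_0$ be given by Lemma \ref{crit} for this $\gamma$. Let $\mathcal G$ be the event that $\beta(I_n)\le\delta$ for all $n$ up to the first $\gamma$-critical time, or for all $n$ if there is no such time.

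By Lemmas \ref{flat}(b) and \ref{crit}, it is enough to bound $\PP(\mathcal G)$ from below. An optimal policy agrees with $f^*$ until the first window with $\beta>\delta$, and $\mathcal G$ is decided by then. So we may compute $\PP(\mathcal G)$ under $f^*$.

Let $\zeta$ be the sequence of states and sojourn times from the second jump on. In the notation of \eqref{two}, the law of $(x(W_0),z_2,\zeta)$ dominates $\kappa(g)\,dx\,dz\,\PP^{f^*}_{j'}(d\zeta)$ for $x\in H_i$ and $z\in[g,2g]$. Here $Z=x+z(Y_2-r')$, and $Y_2$ is a function of $\zeta$. For fixed $(z,\zeta)$, the map $x\mapsto Z$ is a translation by at most $2g$, so the image of $H_i$ contains $G_i$. Thus the law of $(Z,z_2,\zeta)$, restricted to $\{X_1=j,X_2=j'\}$, dominates the product measure
\begin{equation}\label{prod}
\kappa(g)\,1_{G_i}(c)\,dc\;1_{[g,2g]}(z)\,dz\;\PP^{f^*}_{j'}(d\zeta).
\end{equation}
Each triple $(c,z,\zeta)$ determines a trajectory, all of whose windows contain $c$. A first consequence of \eqref{prod} is
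\begin{equation}\label{mid}
\PP_i^{f^*}(C_\infty\in G_i')\ge p_1:=\kappa(g)g^2\qquad\text{for every }i\in E .
\end{equation}

Now fix $c\in G_i$ and $z\in[g,2g]$, and let $\zeta$ have the law $\PP_{j'}^{f^*}$. Put
\[
d=\sup\{|J|:\ c\in J\subset[0,1],\ \beta(J)>\delta\},\qquad\sup\emptyset=0 .
\]
If $d=0$, then $\mathcal G$ holds for every $\zeta$. Suppose $d>0$. Lemma \ref{flat}(a) gives $d\le4\gamma_0/\delta$, so $Rd/g\le g\le z$. Let $\sigma\ge2$ be the first time with $z_\sigma\le Rd/g$. Since $c$ and $z$ are fixed, $\sigma-2$ is a stopping time for $\zeta$. By Lemma \ref{basic}(c), the Markov property and \eqref{mid}, with probability at least $p_1/2$ we have
\[
z_\sigma\ge d/g\qquad\text{and}\qquad Y_\sigma\in G'_{X_\sigma}.
\]

On this event the windows $I_0,\dots,I_\sigma$ contain $c$ and are longer than $d$, so they have $\beta\le\delta$. Choose $J\ni c$ with $\beta(J)>\delta$ and $d/2\le|J|\le d$. Then $\gamma z_\sigma\le|J|\le gz_\sigma$. Since $c=\lambda_\sigma+z_\sigma Y_\sigma$, it follows that $J\subset\lambda_\sigma+z_\sigma G_{X_\sigma}$. So $(I_\sigma,X_\sigma)$ is $\gamma$-critical and $\mathcal G$ holds. Integrating over $c$ and $z$ in \eqref{prod} gives $\PP(\mathcal G)\ge p_0:=p_1^2/2$.
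\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\eta_1$ be given by Lemma \ref{reach} for $\gamma=\gamma_0$. Put $\eta=\min(\eta_0,\eta_1,1)$ and $p_2=\eta p_0$. From any regular window, an optimal policy has the following property.
\begin{quote}
$(*)$ With probability at least $p_2$, at most two departures occur before time $\inf\{n:D_n\ge\eta\}$.
\end{quote}
This is trivial if $D_0\ge\eta$. Otherwise apply Lemma \ref{reach} at time $0$ and Lemma \ref{leave} at time $2$.

Scale $U\in\mathcal U_L$ and redefine it outside $[0,1]$ so that all its slopes lie in $[1,L]$. By Lemma \ref{basic}(a), $I_\nu$ is almost surely regular. So $(M_n)_{n\ge\nu}$ is a martingale with values in $[1,L]$. Put $\tau_0=\nu$ and
\[
\tau_1=\inf\{n\ge\nu:D_n\ge\eta\},\qquad\tau_{l+1}=\inf\{n\ge\tau_l+2:D_n\ge\eta\}\quad(l\ge1).
\]
For a random variable $\xi\ge0$ of mean one, the Cauchy--Schwarz inequality gives $(\EE|\xi-1|)^2\le8(1-\EE\sqrt\xi)$. Hence, for $l\ge1$, on $\{\tau_l<\infty\}$,
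\[
\EE\big[\sqrt{M_{\tau_l+2}}\;\big|\;\FF_{\tau_l}\big]\le(1-\eta^2/8)\sqrt{M_{\tau_l}} .
\]
As $\sqrt{M_n}$ is a supermartingale, induction gives
\[
\PP(\tau_l<\infty)\le\EE\big[\sqrt{M_{\tau_l}};\ \tau_l<\infty\big]\le\sqrt L\,(1-\eta^2/8)^{l-1}.
\]

Let $N_l$ be the number of departures in $[\tau_l,\tau_{l+1})$, with $N_l=0$ if $\tau_l=\infty$. Apply $(*)$ at time $\tau_l+2$ (at $\tau_0$ if $l=0$), and again at the third, fifth, \dots\ departure from that time on. This gives $\PP(N_l>2n+2\,|\,\FF_{\tau_l})\le(1-p_2)^n$. Together with Lemma \ref{basic}(a), it yields $t>0$ and $K_1>1$, depending only on the model, such that $\EE[e^{t\nu}]\le K_1$ and $\EE[e^{tN_l}|\FF_{\tau_l}]\le K_1$. For every $l\ge1$,
\begin{align*}
\PP(N>k)&\le\PP(\tau_l<\infty)+\PP(\nu+N_0+\dots+N_{l-1}>k)\\
&\le\sqrt L\,(1-\eta^2/8)^{l-1}+K_1^{l+1}e^{-tk}.
\end{align*}
Taking $l=1+\lfloor tk/(2\log K_1)\rfloor$ proves (a). Summing $\min(1,K\sqrt L\,\theta^k)$ over $k$ and enlarging $K$ proves (b). Part (c) follows from (a) and Lemma \ref{basic}(b).
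\end{proof}

\begin{corollary}
Suppose Assumptions 1 and 2 hold, and let $U$ be bi-Lipschitz on every compact subinterval of $(0,1]$. Then under every optimal policy $N<\infty$ almost surely and $C_\infty$ has a density. This applies to all convex and all concave utilities on $[0,\infty)$.
\end{corollary}
\begin{proof}
Two different cost rates are used before time $\nu$, so $I_\nu\subset(0,1]$. Apply Theorem \ref{main}(a) to the continuation from $I_\nu$, rescaled to $[0,1]$, and then use Lemma \ref{basic}(b).
\end{proof}

\section{Utility Functions with Many Scales}
If $f^*$ is optimal for every utility, there is no lower bound to prove. We exclude this case and add irreducibility.

\begin{assumption}
The chain $(X_n)$ is irreducible under $f^*$. For some utility and some initial state, $f^*$ is not optimal.
\end{assumption}

\begin{theorem}\label{sharp}
Suppose Assumptions 1, 2 and 3 hold. In each part below, the conclusion holds for every initial state and every optimal policy.
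\begin{itemize}
\item[(a)] There are $c>0$ and $L_0$ such that for each $L\ge L_0$ some smooth $U\in\mathcal U_L$ has $\EE[N]\ge c\log L$.
\item[(b)] Let $\omega:(0,1]\to[1,\infty)$ satisfy $\omega(h)\to\infty$ as $h\to0$. There is a utility with
\[
\frac{h}{2\omega(h)}\le U(x+h)-U(x)\le2h\,\omega(h)\qquad(x\in\mathbb R,\ 0<h\le1)
\]
for which $N=\infty$ almost surely and the law of $C_\infty$ is singular.
\item[(c)] For each $\eps\in(0,1)$ there is a utility such that $U$ and $U^{-1}$ are locally H\"older continuous with exponent $1-\eps$, and $C_\infty$ lies almost surely in a set of Hausdorff dimension less than one.
\end{itemize}
\end{theorem}

We first construct a periodic perturbation of the linear utility from which the controller always profits.

\begin{lemma}\label{psi}
Under Assumption 3 there are $\gamma\in(0,\frac13)$, $R_1\ge1$ and a smooth $1$-periodic function $\psi$ of mean zero with the following properties. We have $|\psi|\le1$, the function $\Psi(x)=x+\psi(x)$ has positive derivative, and the value function $V_\Psi$ of the utility $\Psi$ satisfies
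\[
V_\Psi(I,i)\le\lambda+z\,m(i)-4\gamma,\qquad\big|\EE_i^{f^*}[\psi(Z)]\big|\le\gamma
\]
for all $i$ and all $I=[\lambda,\lambda+z]$ with $z\ge R_1$.
\end{lemma}
\begin{proof}
Let $F_i$ be the distribution function of $C_\infty$ under $f^*$ from $i$. Let $F_{i,a}$ be the one obtained by using $a$ first and $f^*$ afterwards. For a utility $U$ put $V^*(I,i)=\EE_i^{f^*}[U(Z)]$. If $F_{i,a}\le F_i$ for all $(i,a)$, then under every policy $V^*(I_n,X_n)$ is a submartingale with limit $U(Z)$, and $f^*$ is optimal for every $U$. So, by right continuity, some $(i_0,a_0)$ has $F_{i_0,a_0}>F_{i_0}$ on a subinterval of $(0,1)$.

Choose a smooth positive $1$-periodic function $\Psi'$ of mean one, concentrated enough on this subinterval that
\begin{equation}\label{gain}
\int_0^1\Psi'\,(F_{i_0,a_0}-F_{i_0})\,dy>0 .
\end{equation}
Let $\psi$ be the primitive of $\Psi'-1$ with mean zero. Since $\psi'>-1$, its oscillation is at most one, and so $|\psi|\le1$.

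Take $U=\Psi$ and put $\Gamma=V^*-V_\Psi\ge0$. This function is continuous and invariant under integer translations of $I$. By \eqref{gain} and integration by parts, $\Gamma([0,1],i_0)>0$. Under $f^*$, the process $\Gamma(I_n,X_n)$ is a supermartingale.

From any $i$, the policy $f^*$ can lead to $i_0$ in some number $n\ge2$ of steps, the first of which goes to $j(i,f^*(i))$. In \eqref{lam}, fix $1=z_n<\dots<z_2<2$ and let $z_1$ range over $(2,z)$. Then $\lambda_n$ covers an interval of length $|r_1-r_0|(z-2)$. So there is $R_0$ such that, for $z\ge R_0$, some choice of $z_1$ makes $I_n$ an integer translate of $[0,1]$. As the densities are positive, $\Gamma(I,i)\ge\EE^{f^*}_i[\Gamma(I_n,X_n)]>0$ whenever $z\ge R_0$.

By periodicity and compactness, $\Gamma$ has a positive lower bound for $R_0\le z\le R_0R(\frac12)$. By Lemma \ref{basic}(c) and optional stopping, half of that bound is valid for all larger $z$. Thus $\Gamma\ge5\gamma$ for all $z\ge R_0$, with some $\gamma\in(0,\frac13)$.

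Finally, $C_\infty$ has a density under $f^*$ by Lemma \ref{basic}(b). Expand $\psi$ in its absolutely convergent Fourier series. The Riemann--Lebesgue lemma shows that $\EE_i^{f^*}[\psi(Z)]\to0$ as $z\to\infty$, uniformly in $\lambda$. Since $V^*(I,i)=\lambda+z\,m(i)+\EE_i^{f^*}[\psi(Z)]$, any large $R_1$ will do.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{The utilities.} Fix $\Lambda\ge2$ with $1/\Lambda\le\Psi'\le\Lambda$, and put $R_2=R_1R(\gamma/2)$. Let $B\ge2\Lambda R_2/\gamma$ be a large integer. Let $b_0=1$ and $b_k\ge Bb_{k-1}$. Define
\[
\Psi_k(x)=\frac{\Psi(b_kx)}{b_k},\qquad U_0(x)=x,\qquad U_n=\Psi_1\circ\dots\circ\Psi_n .
\]
Then $\Lambda^{-n}\le U_n'\le\Lambda^n$ and $|U_n-U_{n-1}|\le\Lambda^{n-1}/b_n\le2^{-n}$. So $U_n$ converges uniformly to a function $U_\infty$. For $k\le n\le\infty$ we can write
\begin{equation}\label{fact}
U_n=U_k\circ\Phi,\qquad|\Phi(x)-x|\le2/b_{k+1}.
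\end{equation}
It follows that
\begin{equation}\label{mod}
\tfrac12\Lambda^{-k}h\le U_\infty(x+h)-U_\infty(x)\le2\Lambda^kh\qquad\text{if }h\ge8/b_{k+1}.
\end{equation}
In particular $U_\infty$ is a utility. Let $K_0=\sup|\Psi''/\Psi'|$. The chain rule gives $\sup|U_k''/U_k'|\le\Lambda\sup|U_{k-1}''/U_{k-1}'|+K_0b_k$. By induction,
\begin{equation}\label{curv}
|U_k''/U_k'|\le2K_0b_k .
\end{equation}

\emph{The effect of one scale.} Let $1\le k\le n\le\infty$ with $k$ finite, and let $I=[\lambda,\lambda+z]$ with $z\le R_2/b_k$. For $x\in I$, \eqref{fact} gives $U_n(x)=U_{k-1}(\xi)$, where
\[
|b_k\xi-\Psi(b_kx)|\le2\Lambda/B,\qquad b_k|\xi-\lambda|\le R_2+2 .
\]
By \eqref{curv}, $\log U_{k-1}'$ varies by at most $2K_0(R_2+2)/B$ between $\lambda$ and $\xi$. Hence
\[
b_k\lambda+b_k\,\frac{U_n(x)-U_{k-1}(\lambda)}{U_{k-1}'(\lambda)}=\Psi(b_kx)+O(1/B),\qquad x\in I,
\]
with an implied constant that depends only on $\Lambda$, $K_0$ and $R_2$. Take $B$ so large that the error is at most $\gamma/2$. Then a policy that is optimal for $U_n$ from $I$ is within $\gamma$ of optimal for $\Psi$ from $b_kI$.

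Now run an optimal policy for $U_n$ from $[0,1]$, so that $Z=C_\infty$. Put
\[
\sigma_k=\min\{l:z_l\le R_2/b_k\},\qquad\Omega_k=\{z_{\sigma_k}\ge R_1/b_k\}.
\]
On $\Omega_k$, Lemma \ref{psi} gives
\[
\EE[\Psi(b_kZ)|\FF_{\sigma_k}]\le b_k\big(\lambda_{\sigma_k}+z_{\sigma_k}m(X_{\sigma_k})\big)-3\gamma .
\]
No policy has conditional mean cost below $\lambda_{\sigma_k}+z_{\sigma_k}m(X_{\sigma_k})$. Therefore
\begin{equation}\label{bias}
\EE[\psi(b_kZ)|\FF_{\sigma_k}]\le-3\gamma\qquad\text{on }\Omega_k .
\end{equation}
By Lemma \ref{basic}(c), $\PP(\Omega_k|\FF_l)\ge1-\gamma/2$ on $\{z_l>R_2/b_k\}$. So when $n=\infty$ we have, for every $l$,
\begin{equation}\label{lim}
\limsup_{k\to\infty}\EE[\psi(b_kZ)|\FF_l]\le-2\gamma\qquad\text{almost surely.}
\end{equation}

(a) Let $n$ be finite, and put $\chi_k=\psi(b_k\lambda_{\sigma_{k+1}})$ for $k\le n$. Under any policy, $|\chi_k-\psi(b_kZ)|\le\Lambda R_2/B\le\gamma/2$. On $\Omega_k$, the conditional mean of $\chi_k$ given $\FF_{\sigma_k}$ is at most $-5\gamma/2$ by \eqref{bias}. If $f^*$ were used from $\sigma_k$ on, it would be at least $-3\gamma/2$ by Lemma \ref{psi}.

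The two continuations can be coupled to agree until the first departure, and $|\chi_k|\le1$. So on $\Omega_k$ a departure occurs in $[\sigma_k,\sigma_{k+1})$ with conditional probability at least $\gamma/2$. Summing over $k$ gives $\EE[N]\ge n\gamma/4$. For $L\ge\Lambda^2$, take $n=\lfloor\log L/(2\log\Lambda)\rfloor$, so that $U_n\in\mathcal U_L$.

(b) Let $b_k$ grow so fast that $\omega(h)\ge\Lambda^k$ for $h<8/b_k$, and take $U=U_\infty$. The required bounds on $U$ follow from \eqref{mod} with the least admissible $k$.

Let $S$ be a Borel set such that the law of $Z$ restricted to $S$ is its absolutely continuous part. For $\Xi\in\FF_l$, the Riemann--Lebesgue lemma gives
\[
\EE\big[\psi(b_kZ);\ \Xi\cap\{Z\in S\}\big]\to0 .
\]
With \eqref{lim} and $\psi\ge-1$, this yields $\PP(\Xi\cap\{Z\notin S\})\ge2\gamma\,\PP(\Xi)$. That is, $\PP(Z\notin S|\FF_l)\ge2\gamma$ for all $l$. By L\'evy's zero--one law, $Z\notin S$ almost surely. So the law of $Z$ is singular, and Lemma \ref{basic}(b) forces $N=\infty$ almost surely.

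(c) Take $b_k=B^k$ and $U=U_\infty$, with $B$ also so large that $\log\Lambda\le\eps\log B$. The H\"older bounds follow from \eqref{mod}. Put
\[
\phi(x)=\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\psi(B^kx).
\]
By \eqref{lim} and Fatou's lemma, $\EE[\phi(Z)|\FF_l]\le-2\gamma$. Hence $\PP(\phi(Z)\le-\gamma\,|\,\FF_l)\ge\gamma$ for all $l$, and so $\phi(Z)\le-\gamma$ almost surely.

It remains to bound the dimension of $\{\phi\le-\gamma\}$. For $x\in[0,1)$, replace $\psi(B^kx)$ by the mean of $\psi$ over $[d/B,(d+1)/B]$, where $d$ is the $(k+1)$th digit of $x$ in base $B$. The error is at most $\Lambda/B\le\gamma/2$. Under Lebesgue measure the new terms are independent, centred and bounded by one. By Hoeffding's inequality, the set where the average of the first $n$ of them is at most $-\gamma/4$ is a union of at most $B^{n+1}e^{-n\gamma^2/32}$ intervals of length $B^{-n-1}$. Every $x$ with $\phi(x)\le-\gamma$ lies in infinitely many of these sets. So the dimension is at most $1-\gamma^2/(32\log B)$.
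\end{proof}

\begin{remark}
We close with two examples concerning the assumptions.
\begin{enumerate}
\item A two-state repair model with exponential sojourn times satisfies Assumptions 1--3. A working machine is either maintained (cost rate $1/10$, failure rate $1$) or neglected (cost rate $0$, failure rate $4$). A failed machine has cost rate $1$ and repair rate $1$. The values of $m$ are $0.4$ and $0.7$, while neglect gives $0.56$ in \eqref{rn}. So $f^*$ maintains the machine, and its cost is at least $1/10$. Neglect gives a cost below $1/20$ with positive probability. Hence $f^*$ is not optimal for a utility whose increase on $[0,1]$ is concentrated enough on $[1/20,1/10]$.

\item Theorem \ref{main} is false in discrete time. Let every sojourn time equal $\log4$. State 1 has cost rate $1/2$ under both of its actions. The safe action leads to a state with rate $2/5$. The risky action leads with equal probabilities to states with rates $7/10$ and $0$. These three states all return to state 1. Assumption 2 holds, and $f^*$ takes the risky action.

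Always playing safe from state 1 costs exactly $x_0=0.48$. Let $U(x)=x+99(x-x_0)^+$. Suppose a policy first takes the risk when the window has length $z$. Then $C_\infty-x_0\ge-z/2$ surely, and $C_\infty-x_0\ge z/40$ with probability at least $1/2$. So
\[
\EE[U(C_\infty)]-U(x_0)\ge-\frac z2+\frac{99z}{80}>0 .
\]
Thus the optimal policy always plays safe. It has $N=\infty$ and a constant cost, although $U$ is convex and belongs to $\mathcal U_{100}$.
\end{enumerate}
\end{remark}

\end{document}
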